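\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title[A short proof of point--line separation]{A short proof of the asymptotic separation of point and line singularities by wavelets and $\alpha$-shearlets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of a theorem of Do and Goe{\ss}mann. It states that $l^1$-minimization over wavelets and bandlimited $\alpha$-shearlets, $1\le\alpha<2$, separates point singularities from a line singularity with relative error $o(2^{-Nj})$ at scale $j$, for every $N$. We treat all shearlets with the same frequency wedge as one block, and bound the error by an elementary inequality for the $l^p$ quasi-norm of the block sums. Its hypotheses are checked with one two-sided estimate for a single wedge, and the rate follows by taking $p$ small. No dual shearlet frame is constructed and no spatial clusters are chosen. The proof works for all $0<\alpha<2$.
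\end{abstract}

\maketitle

\section{Introduction}

Many images superpose features of different dimension, such as clusters and filaments in a galaxy map, or spines and dendrites in a micrograph of a neuron. \emph{Geometric separation} asks for the individual layers when only their sum is known. A successful strategy assigns to each layer a system in which it is sparse and minimizes the $l^1$ norm of all coefficients \cite{SED}. The link between such minimization and uncertainty principles was developed in \cite{DS,DH}.

Donoho and Kutyniok \cite{DK} proved that this strategy, with wavelets and curvelets, separates points from curves at fine scales. They choose clusters of significant coefficients in phase space, show that the remaining coefficients are negligible, and control the joint concentration on the clusters by their cluster coherence. The result was transferred to shearlets in \cite{K}. Guo and Labate treated piecewise linear singularities in three dimensions \cite{GL1}. They later found an argument for curved singularities which avoids the Fourier integral operators of \cite{DK} and also simplifies the planar case \cite{GL2}.

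Do and Goe{\ss}mann \cite{DG} replaced parabolic scaling by $\alpha$-scaling, and worked with a shearlet frame that need not be Parseval. They extended the cluster method to this setting by building a well-localized dual frame along the lines of \cite{G}. Their main result \cite[Theorem~5.1]{DG} says that finitely many points and a smoothly weighted line segment are separated with an error smaller than any power of the scale. General frames are used again in \cite{D} for several components and missing data.

In this paper we prove the theorem of Do and Goe{\ss}mann by a more direct route, for the same model, frames and algorithm, and with the same rate.

\subsection{Our contributions}
The proof is simplified in three places.

First, the spectrum of a line segment is concentrated on a bounded number of frequency wedges per scale. We sum the shearlet coefficients over each wedge, and never need to know where in space the large ones lie.

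Second, one inequality (Proposition~\ref{prop:abstract}) takes over the roles of relative sparsity, joint concentration and cluster coherence. It converts a small coherence and a crude $l^p$ bound into an arbitrarily high rate. There is no cluster radius to tune and no spatial tail to estimate.

Third, a wavelet coefficient can be bounded by shearlet coefficients through the Cauchy--Schwarz inequality on each wedge (Lemma~\ref{lem:wedge}). This removes the dual frame altogether.

The ingredients have well-known ancestors. Proposition~\ref{prop:abstract} combines the null space argument of \cite{DS,DH,DK} with the classical use of $l^p$ quasi-norms to measure compressibility; see \cite[Chapters~2 and~4]{FR}. Uncertainty relations for blocks appear in \cite{EKB}, and the comparison of $l^\infty$ with $l^1$ norms is the theme of \cite{WW}. Lemma~\ref{lem:wedge} is a sampling estimate of the kind used for decomposition spaces \cite{BN}. The summation over all translations in the second half of Proposition~\ref{prop:coh}, and the use of the decay of $\hat w$ in Proposition~\ref{prop:line}, are already present in \cite[Propositions~5.4 and~5.6]{DG}. Our contribution is to arrange these ideas so that the rest of the machinery is not needed. We use no result of \cite{DG}, and quote only textbook analysis.

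\section{Formulation of the problem}\label{sec:form}

\subsection{Notation and basic definitions}
We write $\hat f(\xi)=\int f(x)e^{-2\pi i x\cdot\xi}\,dx$, denote the inverse transform by $\check f$, and put $Q=[-\frac12,\frac12]^2$. The symbol $\|\cdot\|_p$ stands for the $L^p$ norm of a function or the $l^p$ (quasi-)norm of a sequence. The constant implied by $\lesssim$ may depend on $\alpha$, on the fixed windows and components of Section~\ref{sec:model}, and on parameters shown as subscripts. It never depends on scale, shear or position.

For a countable family $\Phi$ in a Hilbert space $\mathcal H$, let $\Phi^*f=(\langle f,\phi\rangle)_{\phi\in\Phi}$. The family is a \emph{Parseval frame} if $\|\Phi^*f\|_2=\|f\|$ for all $f$. In that case $f=\sum_{\phi\in\Phi}\langle f,\phi\rangle\phi$.

We record the usual decay of Fourier transforms in the form in which it will be used.

\begin{lemma}\label{lem:decay}
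Let $\mathcal G\subset C^\infty(\R^2)$ be a family of functions supported in $Q$ such that $\sup_{G\in\mathcal G}\|\partial^\gamma G\|_\infty<\infty$ for each multi-index $\gamma$. Then, for every $p>0$,
\[
\sup_{G\in\mathcal G}\ \sup_{y\in\R^2}\ \sum_{k\in\Z^2}|\check G(y+k)|^p<\infty .
\]
\end{lemma}

\begin{proof}
We have $(1+4\pi^2|x|^2)^N|\check G(x)|\le\|(1-\Delta)^NG\|_1$. Take an integer $N>1/p$.
\end{proof}

\subsection{Outline}
Section~\ref{sec:abstract} contains the abstract error bound. Section~\ref{sec:model} describes the components and the two frames, and proves the estimate for one wedge. The separation theorem is stated and proved in Section~\ref{sec:main}, and Section~\ref{sec:concl} comments on its scope.

\subsection{Recovery via $l^1$-minimization}
Let $\Phi_1$ be a Parseval frame and $\Phi_2$ any countable family in $\mathcal H$. Given $f=\cP+\cC$ with unknown $\cP,\cC\in\mathcal H$, one computes
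\begin{equation}\label{eq:min}
(\cP^\star,\cC^\star)\in\argmin_{f_1+f_2=f}\ \|\Phi_1^*f_1\|_1+\|\Phi_2^*f_2\|_1 .
\end{equation}
As a function of $f_1$, the cost is weakly lower semicontinuous and at least $\|f_1\|$. Hence a minimizer exists whenever the cost of $(\cP,\cC)$ is finite. Our estimates hold for every minimizer.

\section{Theoretical guarantee for component separation}\label{sec:abstract}

Partition each of the indexed families $\Phi_1$ and $\Phi_2$ into subfamilies, called \emph{blocks}, which may be infinite. The partition serves only the analysis and does not change \eqref{eq:min}. For a block $B$ and $e\in\mathcal H$, put
\[
|e|_B=\sum_{\phi\in B}|\langle e,\phi\rangle|,
\qquad
S(e)=\sum_B|e|_B=\|\Phi_1^*e\|_1+\|\Phi_2^*e\|_1 .
\]
The \emph{block sums} of the true decomposition are
\[
a_B=|\cP|_B\quad\text{for blocks of }\Phi_1,
\qquad
a_B=|\cC|_B\quad\text{for blocks of }\Phi_2 .
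\]

\begin{proposition}\label{prop:abstract}
Let $0<p<1$ and $a=(a_B)_B\in l^p$. Suppose that $\mu>0$ satisfies
\begin{equation}\label{eq:mu}
|e|_B\le\mu\,S(e)\qquad\text{for all $e\in\mathcal H$ and all blocks $B$ with $a_B\neq0$.}
\end{equation}
Then every solution of \eqref{eq:min} obeys
\[
\|\cP^\star-\cP\|=\|\cC^\star-\cC\|\le 2^{1/p}\,\mu^{1/p-1}\,\|a\|_p .
\]
\end{proposition}

\begin{proof}
Put $e=\cP^\star-\cP=\cC-\cC^\star$ and $b_B=|e|_B$. By the triangle inequality, the block $B$ contributes at least $|a_B-b_B|=a_B+b_B-2\min(a_B,b_B)$ to the cost of $(\cP^\star,\cC^\star)$. By minimality, this cost is at most $\sum_Ba_B<\infty$. Therefore
\[
S(e)\le2\sum_B\min(a_B,b_B)\le2\sum_{a_B\ne0}a_B^p\,b_B^{1-p}\le2\|a\|_p^p\,\bigl(\mu S(e)\bigr)^{1-p}.
\]
The first inequality shows that $S(e)$ is finite, so $S(e)^p\le2\mu^{1-p}\|a\|_p^p$. Finally, $\|e\|=\|\Phi_1^*e\|_2\le S(e)$.
\end{proof}

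\section{Component separation}\label{sec:model}

From now on $\mathcal H=L^2(\R^2)$. The objects defined in this section are those of \cite[Section~4]{DG}.

\subsection{Mathematical model of components}
The pointlike component is
\[
\cP(x)=\sum_{n=1}^Kc_n|x-y_n|^{-\lambda_n},\qquad y_n\in\R^2,\quad c_n>0,\quad0<\lambda_n<2 .
\]
For $0<\lambda<2$, the Fourier transform of $|x|^{-\lambda}$ is a positive multiple of $|\xi|^{\lambda-2}$ \cite[Chapter~V, \S1]{St}. Thus
\begin{equation}\label{eq:Phat}
\hat\cP(\xi)=\sum_{n=1}^Kc_n'\,|\xi|^{\lambda_n-2}e^{-2\pi iy_n\cdot\xi},\qquad c_n'>0 .
\end{equation}
The line component is the measure $w\cL$ defined by $\langle w\cL,f\rangle=\int w(t)f(t,0)\,dt$, where $w\in C_c^\infty(\R)$, $0\le w\le1$ and $w\not\equiv0$. Its Fourier transform is $\hat w(\xi_1)$.

\subsection{Wavelet frames}
Let $\theta\colon\R\to[0,1]$ be smooth, supported in $[-\frac1{16},\frac1{16}]$, and equal to $1$ on $[-\frac1{32},\frac1{32}]$. Put
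\[
\hat\Omega(\xi)=\theta(\xi_1)\theta(\xi_2),\qquad
W(\xi)=\bigl(\hat\Omega(\xi/4)^2-\hat\Omega(\xi)^2\bigr)^{1/2},\qquad
W_j(\xi)=W(4^{-j}\xi).
\]
As in \cite{DG}, the window $W$ is taken to be smooth. It is supported in $\frac1{32}\le|\xi|_\infty\le\frac14$ and equals $1$ for $\frac1{16}\le|\xi|_\infty\le\frac18$. In particular,
\begin{equation}\label{eq:disjoint}
W_jW_{j'}=0\quad\text{if }|j-j'|\ge2,
\qquad
W_j=0\text{ on }[-1,1]^2\quad\text{if }j\ge3 .
\end{equation}
The wavelet system $\Psi$ consists of the integer translates of $\Omega$ and the functions given by
\[
\hat\psi_{j,m}(\xi)=4^{-j}W_j(\xi)\,e^{2\pi i4^{-j}m\cdot\xi},\qquad j\ge0,\quad m\in\Z^2 .
\]
Since $\hat\Omega^2+\sum_{j\ge0}W_j^2=1$, Parseval's identity for Fourier series on the squares $4^jQ$ shows that $\Psi$ is a Parseval frame. By scaling, $\|\psi_{j,m}\|_1=4^{-j}\|\check W\|_1$.

\subsection{Bandlimited $\alpha$-shearlets}
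Fix $0<\alpha<2$. Let $v\in C^\infty(\R)$ be supported in $[-\frac32,\frac32]$ with $\sum_{l\in\Z}|v(\cdot-l)|^2=1$. Let $g_1,g_2\in C^\infty(\R)$ satisfy $g_1=1$ on $[\frac12,\infty)$ and $g_2=1$ on $[-1,1]$.

A \emph{wedge of scale $j\ge0$} is a triple $\nu=(j,l,\iota)$ with $l\in\Z$, $|l|\le\lceil2\cdot2^{(2-\alpha)j}\rceil$ and $\iota\in\{\mathrm h,\mathrm v\}$. For $\iota=\mathrm h$ we define a window and a linear map by
\begin{align*}
U_\nu(\xi)&=g_1(|\xi_1|)\,g_2(\xi_2/\xi_1)\,W_j(\xi)\,v\bigl(2^{(2-\alpha)j}\xi_2/\xi_1-l\bigr),\\
M_\nu\eta&=\bigl(4^j\eta_1,\ 2^{\alpha j}(l\eta_1+\eta_2)\bigr),
\end{align*}
with $U_\nu=0$ on $\{\xi_1=0\}$. For $\iota=\mathrm v$ we put $U_\nu=U_{(j,l,\mathrm h)}\circ R$ and $M_\nu=RM_{(j,l,\mathrm h)}$, where $R$ exchanges the two coordinates. In both cases $|\det M_\nu|=d_j:=2^{(2+\alpha)j}$. The shearlet system $\Phi_\alpha$ consists of the functions given by
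\[
\hat\phi_{\nu,k}(\xi)=d_j^{-1/2}\,U_\nu(\xi)\,e^{2\pi ik\cdot M_\nu^{-1}\xi},\qquad k\in\Z^2,
\]
and of countably many low-frequency elements with spectrum in $[-1,1]^2$, whose form plays no role. We write
\[
|f|_\nu=\sum_{k\in\Z^2}|\langle f,\phi_{\nu,k}\rangle| .
\]

\begin{remark}
The cone cutoff $\chi_{\mathrm h}$ constructed in \cite[Lemma~4.2]{DG} has the form $g_1(|\xi_1|)g_2(\xi_2/\xi_1)$, and the choice $g_1=g_2=1$ gives the shearlets without cutoffs. Both systems of \cite{DG} are therefore covered. The normalizing factor $d_j^{-1/2}$ is not displayed in the definition given there, but it is required for the frame property and appears in the proof of \cite[Lemma~5.2]{DG}. That proof also uses the smoothness of $W$.
\end{remark}

The next lemma contains all the analysis of shearlets that we need. Put
\[
D=\bigl\{\eta\in\R^2:\ \tfrac1{144}\le|\eta_1|\le\tfrac14,\ |\eta_2|\le\tfrac32|\eta_1|\bigr\}\subset Q .
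\]

\begin{lemma}\label{lem:wedge}
Let $j\ge4$, and let $\nu$ range over the wedges of scale $j$. Then $W_j\le\sum_\nu|U_\nu|$ and $\supp U_\nu\subset M_\nu D$. Moreover, for all $f\in L^2(\R^2)$,
\begin{equation}\label{eq:wedge}
d_j^{-1/2}\,\|U_\nu\hat f\|_1\ \le\ |f|_\nu\ \lesssim\ d_j^{1/2}\,\|f\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\tau=2^{-(2-\alpha)j}\le1$. Suppose that $W_j(\xi)\ne0$ and, by symmetry, that $|\xi_2|\le|\xi_1|$. Then both cutoffs equal $1$ in the horizontal windows. Every integer $l$ with $v(\tau^{-1}\xi_2/\xi_1-l)\neq0$ satisfies $|l|<\tau^{-1}+\frac32$, hence $|l|\le\lceil2\tau^{-1}\rceil$. The first claim now follows from $\sum_l|v(\cdot-l)|\ge1$.

Next, put $\sigma=l\tau\in[-3,3]$. For either value of $\iota$, the rescaled window is
\[
G_\nu(\eta):=U_\nu(M_\nu\eta)=g_1(4^j|\eta_1|)\;g_2(\sigma+\tau\eta_2/\eta_1)\;W(\eta_1,\sigma\eta_1+\tau\eta_2)\;v(\eta_2/\eta_1).
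\]
Where the last two factors are nonzero, we have $|\eta_1|\le\frac14$, $|\eta_2|\le\frac32|\eta_1|$ and $\frac1{32}\le\max(|\eta_1|,|\sigma\eta_1+\tau\eta_2|)\le\frac92|\eta_1|$. Thus $\supp G_\nu\subset D$, which is the second claim.

On $D$ the first factor equals $1$, because $j\ge4$. The other three are smooth in $(\eta,\sigma,\tau)$ near the compact set $D\times[-3,3]\times[0,1]$. Hence Lemma~\ref{lem:decay} applies to the family of all $G_\nu$ of scale at least $4$. Since $\phi_{\nu,k}(x)=d_j^{1/2}\check G_\nu(M_\nu^Tx+k)$, it gives $\sum_k|\phi_{\nu,k}(x)|\lesssim d_j^{1/2}$. Integrating against $|f|$ proves the upper bound in \eqref{eq:wedge}.

Finally, the functions $d_j^{-1/2}e^{2\pi ik\cdot M_\nu^{-1}\xi}$ form an orthonormal basis of $L^2(M_\nu Q)$. The set $M_\nu Q$ has area $d_j$ and contains $\supp U_\nu$. By Cauchy--Schwarz and Parseval,
\[
d_j^{-1/2}\|U_\nu\hat f\|_1\le\|U_\nu\hat f\|_2=\Bigl(\sum_k|\langle f,\phi_{\nu,k}\rangle|^2\Bigr)^{1/2}\le|f|_\nu .\qedhere
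\]
\end{proof}

\section{Multi-scale component separation}\label{sec:main}

Let $F_j=\check W_j$. The components at scale $j$ are the Schwartz functions $\cP_j=F_j*\cP$ and $w\cL_j=F_j*w\cL$. For $1\le\alpha<2$, the following is \cite[Theorem~5.1]{DG}.

\begin{theorem}\label{thm:main}
Let $0<\alpha<2$. Let $(\cP_j^\star,\cC_j^\star)$ be any solution of \eqref{eq:min} with $\Phi_1=\Psi$, $\Phi_2=\Phi_\alpha$ and $f=\cP_j+w\cL_j$. Then, for every $N\ge0$,
\begin{equation}\label{eq:main}
\frac{\|\cP_j^\star-\cP_j\|_2}{\|\cP_j\|_2}+\frac{\|\cC_j^\star-w\cL_j\|_2}{\|w\cL_j\|_2}=o(2^{-Nj}),\qquad j\to\infty .
\end{equation}
\end{theorem}

We shall apply Proposition~\ref{prop:abstract} with the following partition. For each wedge $\nu$, the shearlets $\{\phi_{\nu,k}\}_{k\in\Z^2}$ form one block. Every wavelet and every low-frequency element is a block by itself. The next two subsections estimate $\mu$ and $\|a\|_p$.

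\subsection{Estimate of block coherence}

\begin{proposition}\label{prop:coh}
For every block $B$ of scale $j\ge4$ and every $e\in L^2(\R^2)$,
\[
|e|_B\lesssim 4^{-j}d_j^{1/2}\,S(e)=2^{-(2-\alpha)j/2}\,S(e).
\]
\end{proposition}

\begin{proof}
If $B$ is a wavelet, the covering property in Lemma~\ref{lem:wedge} and the lower bound in \eqref{eq:wedge} give
\[
|\langle e,\psi_{j,m}\rangle|\le4^{-j}\|W_j\hat e\|_1\le4^{-j}\sum_{\nu\text{ of scale }j}\|U_\nu\hat e\|_1\le4^{-j}d_j^{1/2}\,\|\Phi_\alpha^*e\|_1 .
\]
If $B$ belongs to a wedge $\nu$, we expand $e$ in the Parseval frame $\Psi$. By \eqref{eq:disjoint}, only three scales contribute to $|e|_\nu$. The upper bound in \eqref{eq:wedge} and $\|\psi_{j',m}\|_1\lesssim4^{-j'}$ yield
\[
|e|_\nu\le\sum_{|j'-j|\le1}\ \sum_{m\in\Z^2}|\langle e,\psi_{j',m}\rangle|\;|\psi_{j',m}|_\nu\lesssim4^{-j}d_j^{1/2}\,\|\Psi^*e\|_1 .\qedhere
\]
\end{proof}

\subsection{Sparsity of the components}
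In this subsection $j\ge5$, $|j'-j|\le1$ and $0<p<1$. Crude bounds suffice, as long as the rate of growth of $\|a\|_p$ in $j$ does not depend on $p$.

\begin{proposition}\label{prop:points}
We have $\sum_{m\in\Z^2}|\langle\cP_j,\psi_{j',m}\rangle|^p\lesssim_p4^{jp}$.
\end{proposition}

\begin{proof}
For $1\le n\le K$ and $r\in\{-1,0,1\}$, put
\begin{equation}\label{eq:H}
H_n(\eta)=c_n'|\eta|^{\lambda_n-2}W(\eta),\qquad H_{n,r}(\eta)=H_n(\eta)W(4^r\eta).
\end{equation}
These are finitely many smooth functions supported in $Q$. By Plancherel's theorem, \eqref{eq:Phat} and the substitution $\xi=4^{j'}\eta$,
\[
\langle\cP_j,\psi_{j',m}\rangle=\sum_{n=1}^K4^{(\lambda_n-1)j'}\,\check H_{n,j'-j}(-4^{j'}y_n-m).
\]
Since $\lambda_n<2$ and $t\mapsto t^p$ is subadditive, Lemma~\ref{lem:decay} gives the claim.
\end{proof}

\begin{proposition}\label{prop:line}
We have $\sum_{\nu\text{ of scale }j'}|w\cL_j|_\nu^p\lesssim_p4^{jp}$.
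\end{proposition}

\begin{proof}
For a Schwartz function $u$ on $\R$, let $u\cL_j=\int u(t)F_j(\cdot-(t,0))\,dt$. Its Fourier transform is $\hat u(\xi_1)W_j(\xi)$, and $\|u\cL_j\|_1\le\|\check W\|_1\|u\|_1$. Thus \eqref{eq:wedge} gives
\begin{equation}\label{eq:u}
|u\cL_j|_\nu\lesssim4^j\|u\|_1 .
\end{equation}
For the three wedges $(j',l,\mathrm v)$ with $|l|\le1$, we use this with $u=w$.

Let $\nu$ be any other wedge of scale $j'$, and let $\xi=M_\nu\eta$ with $\eta\in D$. Then either $|\xi_1|=4^{j'}|\eta_1|$, or $|\xi_1|=2^{\alpha j'}|l\eta_1+\eta_2|$ with $|l|\ge2$. In both cases
\[
|\xi_1|\ge\tfrac12\,2^{\alpha j'}|\eta_1|\ge2^{\alpha j-11}.
\]
On $\supp U_\nu$ we may therefore replace $\hat w(\xi_1)$ by $\hat u_j(\xi_1)$, where
\[
\hat u_j(t)=\bigl(1-\theta(2^{7-\alpha j}t)\bigr)\,\hat w(t).
\]
That is, $|w\cL_j|_\nu=|u_j\cL_j|_\nu$. The cutoff factor vanishes for $|t|\le2^{\alpha j-12}$, and its derivatives are bounded uniformly in $j$. Since $\hat w$ is a Schwartz function and $\alpha>0$,
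\[
\|u_j\|_1\lesssim\sup_{x\in\R}\,(1+4\pi^2x^2)|u_j(x)|\le\|\hat u_j\|_1+\|\hat u_j''\|_1\lesssim_p4^{-j/p}.
\]
By \eqref{eq:u}, each of these wedges has $|w\cL_j|_\nu^p\lesssim_p4^{jp}\,4^{-j}$, and there are $O(4^j)$ of them.
\end{proof}

\subsection{Proof of main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $j\ge5$ and $0<p<1$. By \eqref{eq:disjoint}, the block sums of $(\cP_j,w\cL_j)$ vanish outside the scales $j-1$, $j$ and $j+1$. Proposition~\ref{prop:coh} therefore gives \eqref{eq:mu} with $\mu\lesssim2^{-(2-\alpha)j/2}$. Propositions~\ref{prop:points} and~\ref{prop:line} give $\|a\|_p\lesssim_p4^j$. By Proposition~\ref{prop:abstract},
\begin{equation}\label{eq:abs}
\|\cP_j^\star-\cP_j\|_2=\|\cC_j^\star-w\cL_j\|_2\lesssim_p4^j\,2^{-(1/p-1)(2-\alpha)j/2}.
\end{equation}

It remains to bound the denominators in \eqref{eq:main} from below. We have $\hat w(0)>0$, and $W_j=1$ on $[-1,1]\times[4^j/16,4^j/8]$. Hence
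\[
\|w\cL_j\|_2^2\ge\frac{4^j}{16}\int_{-1}^1|\hat w(t)|^2\,dt\gtrsim1 .
\]
For the points, Fourier inversion with \eqref{eq:Phat} and \eqref{eq:H} gives
\[
\cP_j(y_1)=\sum_{n=1}^K4^{\lambda_nj}\,\check H_n\bigl(4^j(y_1-y_n)\bigr).
\]
The terms with $y_n=y_1$ tend to $+\infty$, because $\check H_n(0)=\int H_n>0$. The others tend to $0$, because $\check H_n$ is a Schwartz function. Since $\hat\cP_j$ is supported in $4^jQ$, it follows for large $j$ that
\[
1\le|\cP_j(y_1)|\le\|\hat\cP_j\|_1\le4^j\|\cP_j\|_2 .
\]
Thus, for large $j$, the left-hand side of \eqref{eq:main} is $\lesssim_p2^{4j-(1/p-1)(2-\alpha)j/2}$. As $\alpha<2$, we can choose $p$ so small that $(1/p-1)(2-\alpha)/2>N+4$.
\end{proof}

\section{Conclusions and future directions}\label{sec:concl}

The proof explains the condition $\alpha<2$ by a comparison of areas. A shearlet is sampled on a frequency cell of area $2^{(2+\alpha)j}$, and a wavelet on a cell of area $2^{4j}$. The bound in Proposition~\ref{prop:coh} is the square root of their ratio, and \eqref{eq:abs} raises it to an arbitrarily high power.

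Like \cite[Theorem~5.1]{DG}, Theorem~\ref{thm:main} concerns a straight segment. An extension to $C^\beta$ curves is suggested in \cite[Section~4.1]{DG}, and we make no claim about it here. A curved singularity occupies a growing number of wedges, so the proof of Proposition~\ref{prop:line} does not apply to it. It would be interesting to know whether Proposition~\ref{prop:abstract}, with blocks that follow the tangent of the curve, also shortens the arguments of \cite{DK,GL2}.

\end{document}
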